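# Noise Stability Optimization Learns Circuits That Norm Minimization Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Injecting noise into the weights of a neural network is believed to improve generalization. The usual explanation is that the noise penalizes the trace of the Hessian. In this paper, we show that the improvement can be exponential, and that the Hessian penalty does not account for it. We compare minimum-norm solutions of the perturbed and unperturbed logistic loss in overparameterized ReLU networks. With noise, these solutions learn every Boolean circuit from a number of samples that is polynomial in the circuit size and the network depth, at any sufficiently large width. Without noise, we prove a collapse theorem: at every depth, the confident predictions of a solution are computed by a Boolean *formula* whose size is polynomial in the sample size, the input length and the logit scale. The Hessian penalty does not prevent this collapse. As a result, a network of depth $p$ learns to copy $p$ bits from $\mathrm{poly}(p)$ samples with noise, but needs $2^{\Omega(p)}$ samples without it. For a single output, we obtain a superpolynomial separation against all polynomial depths at once, unless all polynomial-size circuits have polynomial-size formulas.

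## 1. Introduction

An overparameterized network can fit its training set in many ways, so its test performance depends on which fit is preferred. For homogeneous networks and the logistic loss, the standard preference is for small weights. Weakly regularized minimizers maximize the normalized margin [19]. Gradient methods approach stationary points of the same problem [13, 15].

Flat minima offer a second preference, originally motivated by description length [7]. Ju, Li and Zhang [11] pursue it through noise stability optimization, which replaces the training loss $f$ by

$$F(W) := \mathop{\mathbb E}_{U\sim N(0,\rho^2\mathrm{Id}_d)}\big[f(W+U)\big]. \tag{1}$$

They give convergence rates for a stochastic gradient method on $F$ and observe better test performance. They interpret this through the second-order expansion

$$F_2(W) := f(W)+\frac{\rho^2}{2}\operatorname{Tr}\big[\mathbf H[f(W)]\big], \tag{2}$$

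and they ask which solutions noise injection prefers in neural networks.

The goal of this work is to answer that question at the level of global solutions, and to determine whether the preference is worth having. Our first result is that, up to polynomial factors, $F$ prefers the *smallest Boolean circuit* that fits the data. Our main result is that $f$ and $F_2$ do not. Their minimum-norm solutions collapse to circuits of logarithmic depth, however deep the network is. Together, these results give an unconditional exponential gap in sample complexity.

Several earlier works are close to ours.

- Our measure of flatness is the all-layer margin of Wei and Ma [18], normalized by the weight norm. Their generalization bounds involve the width or entrywise norms, so they do not suffice here. Arora et al. [1] compress networks under other noise stability conditions.
- Golowich et al. [6] and Timor et al. [16] show that small norms force some layers to have nearly low rank. Jacot [9] shows that very deep minimum-norm networks can fit finite data through a bottleneck of too small a rank. Our lookup network uses this idea. What we add is a bound on what *every* network of comparable norm can compute.
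- Wen et al. [20] construct two-layer networks of minimal Hessian trace that do not generalize. Parkinson et al. [14] separate minimum-norm rules of different depths, whereas we separate objectives on one architecture. Jacot [10] relates circuit size to a different norm, on residual networks.

From a technical standpoint, the collapse theorem has three ingredients. An area inequality for ReLU layers shows that inputs which nearly merge can never be confidently separated again. A covering argument shows that, after logarithmically many layers, all inputs have merged into polynomially many cells. Finally, a multilevel sampling scheme evaluates these first layers in logarithmic Boolean depth.

**Notations:** We write $C,c>0$ for absolute constants, which may change between occurrences. The notation $O(\cdot)$ hides absolute constants only. Let $\sigma(z)=\max(z,0)$, applied entrywise. Circuits use constants, NOT gates, and AND and OR gates of fan-in two. Let $D(g)$ be the least depth of a circuit for $g$. By Spira's theorem, $D(g)$ is the logarithm of the formula size of $g$, up to constants. An output bit $b$ is identified with the sign $2b-1$.

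## 2. Algorithm

This section defines the learning rule that we apply to all three objectives. The target is a map $g:\{0,1\}^p\to\{\pm1\}^k$ with $p\ge2$. The inputs $x_1,\dots,x_n$ are independent draws from a distribution $\mathcal D$. The network has $L\ge2$ layers, hidden width $m$, and $d$ weights:

$$a_0=(x,1),\qquad a_l=\sigma(W_la_{l-1})\quad(1\le l<L),\qquad h(W;x)=W_La_{L-1}\in\mathbb R^k .$$

Let $\|W\|^2=\sum_l\|W_l\|_F^2$ and $\ell(z)=\log(1+e^{-z})$. The training loss and the test error are

$$f(W)=\frac1{nk}\sum_{i,j}\ell\big(g_j(x_i)h_j(W;x_i)\big),\qquad \operatorname{err}(W)=\mathop{\mathbb E}_{x\sim\mathcal D}\ \frac1k\sum_{j=1}^k\frac1{1+e^{g_j(x)h_j(W;x)}} .$$

Thus $\operatorname{err}$ is the probability that a label sampled from the model is wrong. Throughout, $0<\rho\le1$. The Hessian in Eq. (2) is taken with the activation pattern held fixed, as in automatic differentiation.

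**Algorithm 1: Minimum-norm learning**

**Input:** An objective $\Phi\in\{f,F_2,F\}$ and a level $\Lambda\ge1$

1. Let $R_*=\inf\{\|W\|:\Phi(W)\le e^{-\Lambda}\}$.
2. Return any $\hat W$ with $\Phi(\hat W)\le e^{-\Lambda}$ and $\|\hat W\|\le2^{1/L}R_*$.

We call any possible output a *$\Phi$-solution*. The factor $2^{1/L}$ avoids questions of attainment. A minimizer of $\Phi$ with weight decay has minimum norm at its own loss level, so Algorithm 1 covers the regularization path.

## 3. Main Results

Our first result shows that the noise stability objective learns circuits.

**Theorem 1 (Abridged version of Theorem 5, App. A)** *Let $g$ have a circuit with $s$ gates and depth $D$. Suppose that $L\ge\max\{3,D+1\}$, $m\ge2(s+p)+1$, and $\Lambda\ge(dn/\rho)^C$. For any $\mathcal D$ and any $\epsilon,\delta\in(0,1)$, if*

$$n\ge(s+p+k+L)^C\,\epsilon^{-1}\log(2/\delta), \tag{3}$$

*then with probability at least $1-\delta$, every $F$-solution has $\operatorname{err}(\hat W)\le\epsilon$.*

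The sample size in Eq. (3) does not depend on $m$. In particular, the network may be wide enough to memorize the sample. In that regime, the other two objectives fail.

**Theorem 2** *Let $m\ge\max\{n,2\}$ and $Q=npkL\Lambda$. In each of the following cases, for every training sample, every $f$-solution and every $F_2$-solution has $\operatorname{err}(\hat W)\ge1/5$.*

*(a) The target is the copying map $g_j(x)=2x_j-1$ with $k=p$, the distribution is uniform, and $Q\le2^{c\min\{p,L\}}$.*

*(b) The target is any $g$ with $k=1$, the distribution is a certain $\mathcal D_g$ depending only on $g$, and $Q\le2^{cD(g)}$.*

Taking $m=n$ and $\Lambda=(dn/\rho)^C$ makes both theorems apply to the same network at the same loss level.

**Corollary 3** *Fix $\rho$, and choose $m$ and $\Lambda$ as above.*

*(a) Consider the copying task with $L=p$ large and $p^{C}\le n\le2^{cp}$. With probability $0.99$, all $F$-solutions have error at most $0.01$. All $f$-solutions and $F_2$-solutions have error at least $0.2$.*

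*(b) Suppose $\mathsf{P/poly}\ne\mathsf{NC}^1/\mathsf{poly}$. Then there are single-output targets $g_p$, and distributions, that $F$-solutions learn with polynomial depth and sample size. For any polynomial bounds on $n$ and $L$, all $f$-solutions and $F_2$-solutions have error at least $0.2$ for infinitely many $p$.*

For (b), take a family with polynomial-size circuits for which $D(g_p)/\log p$ is unbounded. Graph connectivity is such a family, unless it has polynomial-size formulas. An unconditional version of (b) would imply new circuit lower bounds; see App. B.3.

The following example illustrates why the objectives disagree.

**Example 1** *A network can fit the copying task by passing all $p$ bits through identity layers, each of Frobenius norm about $\sqrt p$. Alternatively, it can recognize the training input $x_i$, pass the pair $(i,1)$ through $2\times2$ identity layers, and decode the label at the end. The products of the layer norms are about $p^{L/2}$ and $\mathrm{poly}(np)\,2^{L/2}$. Hence the lookup network has smaller norm until $n$ is exponential in $L$.*

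*Under noise, the comparison reverses. If the inputs are distinct, some first-layer row of the lookup network has norm at most $\|W\|/\sqrt n$. Deleting it erases a training point. In contrast, copying can be implemented so as to tolerate all relative perturbations of size $c/(p\sqrt L)$.*

Comparing two networks does not identify the optimum. The next theorem controls all networks of small norm. Define

$$K(W)=2^{-L/2}\prod_{l=1}^L\|W_l\|_F .$$

The factor $2^{-L/2}$ discounts the cost of carrying two numbers through each layer.

**Theorem 4 (Collapse)** *Let $W$ have any depth and widths, and let $K\ge\max\{1,K(W)\}$. There is a map $\varphi:\{0,1\}^p\to\{\pm1\}^k$ with $\varphi_j(x)=\operatorname{sign}h_j(W;x)$ whenever $|h_j(W;x)|\ge1$, such that:*

*(a) Each $\varphi_j$ has a circuit of depth $C\log(pK)$, and hence a formula of size $(pK)^{C}$.*

*(b) If $L\ge C\log(pK)$, then $\varphi$ takes at most $(pK)^C$ distinct values.*

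## 4. Discussion

The results separate $F$ from its own Taylor expansion. The Hessian only sees infinitesimal perturbations. At small loss, $F$ is instead governed by rare perturbations that change a prediction. Resisting these requires error correction, and the cost of error correction adds over layers. The cost measured by $K(W)$ multiplies over layers.

There are three limitations. First, the results concern global solutions, not the iterates of an optimizer. Under standard cryptographic assumptions, no efficient algorithm learns all circuits [12]. Second, Theorem 1 needs a very small training loss, and its exponents are large and not optimized. Third, Theorem 2 concerns sampled predictions. It does not exclude correct signs carried by extremely small logits, although it survives a large rescaling of the logits (App. B.3). Whether the algorithm of [11] attains the copying separation in polynomial time is an open question.

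## Appendix A. Upper Bound

We measure flatness by the distance to a mistake:

$$\Delta_j(W;x,y)=\min\{\|U\|:\ y\,h_j(W+U;x)\le0\},$$

$$\Delta(W)=\min_{i,j}\Delta_j\big(W;x_i,g_j(x_i)\big),\qquad\gamma(W)=\frac{\Delta(W)}{\|W\|}.$$

We record two facts. First, erasing any layer makes the output zero. Hence $\|W_l\|_F\ge\Delta(W)$ for every $l$, and $L\le\gamma(W)^{-2}$. Second,

$$\Delta_j(W;x,y)\ge t>0\quad\Longrightarrow\quad y\,h_j(W;x)\ge t^L. \tag{4}$$

To see this, subtract $a_la_{l-1}^\top/\|a_{l-1}\|^2$ from $W_l$. This makes layer $l$ vanish on $x$, so $\|a_l\|\ge t\|a_{l-1}\|$. Similarly, $|h_j|\ge t\|a_{L-1}\|$. Finally, $\|a_0\|\ge1$.

**Theorem 5** *Let $g,L,m,\Lambda$ be as in Theorem 1.*

*(a) Every $F$-solution satisfies $1/\gamma(\hat W)\le C(s+p+k)\sqrt L$.*

*(b) Conversely, if some network has $\gamma(W)\ge\gamma>0$, then a circuit of size $k(2p/\gamma)^C$ fits the sample.*

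*(c) Under Eq. (3), with probability at least $1-\delta$, every $F$-solution has error at most $\epsilon$.*

Parts (a) and (b) give the precise sense in which $F$ minimizes circuit size.

### A.1. Proof Overview

We use three lemmas, proved in App. C. The first restores every bit at every layer, in the spirit of [17].

**Lemma 6** *For $g,L,m$ as in Theorem 1, some $W^*$ satisfies $\gamma(W^*)\ge c/\big((s+p+k)\sqrt L\big)$ on every sample.*

The second is a quantitative form of Laplace's method.

**Lemma 7** *Suppose $L\ge3$, some $W^*$ has $\gamma(W^*)\ge\gamma^*>0$, and $\Lambda\ge(dn/(\rho\gamma^*))^C$. Then $F$-solutions exist. Each satisfies $\Delta(\hat W)\ge\rho\sqrt\Lambda/2$ and $\gamma(\hat W)\ge\gamma^*/32$.*

The third compresses a flat network. It absorbs approximation errors into weight perturbations, as in [18], and removes the width by low-rank truncation and Maurey's sampling argument.

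**Lemma 8** *Let $\gamma\in(0,1]$ and $\zeta=\gamma^3/100$. There is a family $\mathcal A$ of at most $\exp((2p/\gamma)^C)$ subsets of $\{0,1\}^p\times\{\pm1\}$ with the following property. For every single-output network with $\|W\|\le1$, $L\le\gamma^{-2}$, and any widths, some $\mathcal S\in\mathcal A$ satisfies*

$$\{(x,y):\Delta_1(W;x,y)\le\zeta\}\subseteq \mathcal S\subseteq\{(x,y):\Delta_1(W;x,y)<\gamma\}.$$

*Moreover, a circuit of size $(2p/\gamma)^C$ outputs $y$ on $x$ whenever $\Delta_1(W;x,y)\ge\gamma$.*

**Proof of Theorem 5** Let $\gamma^*$ be the bound in Lemma 6. Since $1/\gamma^*\le d^{O(1)}$, Lemma 7 applies and gives (a). For (b), apply Lemma 8 to each output of $W/\|W\|$.

For (c), take $\gamma=\gamma^*/32$ in Lemma 8. Fix $j$ and $\mathcal S\in\mathcal A$ with $\Pr[(x,g_j(x))\in \mathcal S]>\epsilon/2$. The sample misses this event with probability at most $e^{-n\epsilon/2}$. By Eq. (3) and a union bound, with probability $1-\delta$ it misses none of these events.

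Now let $\hat W$ be an $F$-solution, and let $\mathcal S$ correspond to output $j$ of $\hat W/\|\hat W\|$. Since $\gamma(\hat W)\ge\gamma$, the set $\mathcal S$ contains no training pair. It therefore has probability at most $\epsilon/2$. Outside $\mathcal S$,

$$\Delta_j(\hat W;x,g_j(x))\ge\zeta\|\hat W\|\ge\zeta\rho\sqrt\Lambda/2\ge n .$$

By Eq. (4), such a point contributes at most $e^{-n}\le\epsilon/2$ to the error. ■

## Appendix B. Lower Bound

### B.1. Proof of the Collapse Theorem

Let $\operatorname{area}(a,a')=(\|a\|^2\|a'\|^2-\langle a,a'\rangle^2)^{1/2}$. The following inequality explains the factor $2^{-L/2}$ in $K(W)$.

**Lemma 9** *If $\langle a,a'\rangle\ge0$, then for every matrix $M$,*

$$\operatorname{area}\big(\sigma(Ma),\sigma(Ma')\big)\le\tfrac12\|M\|_F^2\operatorname{area}(a,a').$$

**Proof** If $\operatorname{area}(a,a')=0$, one vector is a nonnegative multiple of the other, and both sides vanish. Otherwise, let $G$ be the Gram matrix of $a,a'$. The off-diagonal entry of $G^{-1}$ is nonpositive. Checking the sign patterns of $u\in\mathbb R^2$ gives

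$$\sigma(u)^\top G^{-1}\sigma(u)\le u^\top G^{-1}u .$$

For a row $w$ of $M$, let $u_w=(\langle w,a\rangle,\langle w,a'\rangle)$. Then $u_w^\top G^{-1}u_w$ is the squared norm of the projection of $w$ onto the span of $a,a'$.

The new Gram matrix is $G'=\sum_w\sigma(u_w)\sigma(u_w)^\top$. Hence $\operatorname{Tr}[G^{-1}G']\le\|M\|_F^2$. Applying AM–GM to the two eigenvalues of $G^{-1}G'$ gives $\sqrt{\det G'/\det G}\le\frac12\|M\|_F^2$. ■

The next lemma is proved in App. C.4. Its point is that the two terms in the depth are added. Evaluating the layers one at a time would multiply them.

**Lemma 10** *Suppose $\|W_i\|_F^2\le2$ for all $i$. Let $0\le l<L$, let $v$ be a unit vector, and let $\delta>0$. There is a map $t:\{0,1\}^p\to\delta\mathbb Z$ with $|t(x)-\langle v,a_l(x)\rangle|\le\delta$ for all $x$, such that every Boolean function of $t(x)$ has a circuit in $x$ of depth $O\big(l+\log(p+1/\delta)\big)$.*

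**Proof of Theorem 4** We may assume $K(W)>0$. Rescale each layer so that $\|W_l\|_F^2=2$. This divides the output by $K(W)$. It now suffices to match the sign of $h_j$ wherever $|h_j|\ge1/K$. Let

$$J=\lceil\log_2(4(p+1)K^2)\rceil .$$

If $L\le J$, apply Lemma 10 to the direction of each nonzero row of $W_L$, with $\delta=1/(2K)$. Taking the sign of $t$ proves (a), and (b) is vacuous for large $C$. Assume from now on that $L>J$.

*Step 1: Opposite predictions keep a large area.* Suppose $h_j(x)\ge1/K$ and $h_j(x')\le-1/K$. Let $w$ be row $j$ of $W_L$. Lemma 9, applied to the matrix with rows $w$ and $-w$, gives

$$K^{-2}\le2\operatorname{area}(a_{L-1}(x),a_{L-1}(x')).$$

Activations are nonnegative, so Lemma 9 also shows that the area never increases from one layer to the next. Thus

$$\operatorname{area}\big(a_J(x),a_J(x')\big)\ge\frac1{2K^2}. \tag{5}$$

*Step 2: The inputs merge into few cells.* Let $r_l=4^{-l}\sqrt p$ and $\delta_l=r_{l-1}/24$. For $1\le l\le J$, take the top $128$ right singular vectors $v_{l,i}$ of $W_l$, or all of them if there are fewer. Let $t_{l,i}$ be the approximation of $\langle v_{l,i},a_{l-1}\rangle$ given by Lemma 10 at accuracy $\delta_l$.

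A *level-$l$ cell* is a nonempty joint level set of the maps $t_{l',i}$ with $l'\le l$. We claim that the image of such a cell under $a_l$ has diameter at most $r_l$. This holds for $l=0$, where the only cell is the cube.

For the induction step, the remaining singular values of $W_l$ are at most $\sqrt{2/129}<1/8$. So two points in the same level-$l$ cell satisfy

$$\|a_l(x)-a_l(x')\|\le\|W_l(a_{l-1}(x)-a_{l-1}(x'))\|\le2\sqrt2\,\delta_l+\frac{r_{l-1}}8\le r_l .$$

On a level-$(l-1)$ cell, each $t_{l,i}$ ranges over an interval of length at most $r_{l-1}+2\delta_l=26\delta_l$. It therefore takes at most $27$ values. Hence there are at most $27^{128J}=(pK)^{O(1)}$ cells at level $J$.

*Step 3: Each cell has at most one confident sign per output.* For $x,x'$ in the same level-$J$ cell,

$$\operatorname{area}\big(a_J(x),a_J(x')\big)\le\|a_J(x)\|\,r_J\le2^{J/2}4^{-J}(p+1)\le\frac1{4K^2}.$$

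By Eq. (5), no cell contains both a point with $h_j\ge1/K$ and a point with $h_j\le-1/K$. Set $\varphi_j=1$ on the cells containing a point of the first kind, and $\varphi_j=-1$ elsewhere. Since $\varphi$ is constant on cells, (b) follows.

Each cell is an AND of at most $128J$ conditions on the $t_{l,i}$. By Lemma 10, each condition has depth $O(J+\log p)$. Finally, $\varphi_j$ is an OR of $2^{O(J)}$ cells. Its depth is $O(J+\log p)$, which proves (a). ■

### B.2. Proof of Theorem 2

We first bound the norm of a solution by that of a lookup network.

**Lemma 11** *If $m\ge\max\{n,2\}$, then $f$-solutions and $F_2$-solutions exist, and each satisfies $K(\hat W)\le Q^C$.*

**Proof** For the construction, discard repeated inputs. Let the first layer compute the indicators $\sigma(1-\|x-x_i\|_1)$. Their arguments are linear in $(x,1)$ on the cube, and this layer has norm at most $p\sqrt n$.

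For $L\ge4$, continue as follows.

- Layer $2$ maps the $i$-th indicator to $(i,1)$. Its norm is at most $2n^{3/2}$.
- The next $L-4$ layers are $2\times2$ identities.
- Layer $L-1$ computes $\sigma(i-r)$ for $r=0,\dots,n-1$. Its norm is at most $2n^{3/2}$.
- Output $j$ is the piecewise linear function of $i$ with value $0$ at $0$ and value $g_j(x_i)$ at $i$. Its coefficients have magnitude at most $4$, so the last layer has norm at most $4\sqrt{nk}$.

For $L\in\{2,3\}$, read the labels directly from the indicators, inserting an $n\times n$ identity if $L=3$. In all cases, the network outputs $g(x_i)$ exactly and has $K\le4n^4p\sqrt k$.

Multiply the output by $q=C_1Q$, and rescale the layers to have equal norms. Call the result $V$, and let $P=\prod_l\|V_l\|_F\le 4qn^4p\sqrt k\,2^{L/2}$.

With the activation pattern fixed, $h_j$ is affine in each single weight. Therefore,

$$\operatorname{Tr}\mathbf H[f(V)]=\frac1{nk}\sum_{i,j}\ell''(q)\,\|\nabla h_j(V;x_i)\|^2 .$$

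We have $\ell(q),\ell''(q)\le e^{-q}$ and $\|\nabla h_j\|^2\le L(p+1)\max\{1,P\}^2$. So, for a large absolute constant $C_1$,

$$f(V)\le F_2(V)\le\exp\big(-q+O(L+\log q)\big)\le e^{-\Lambda}.$$

Thus $V$ is feasible for both objectives. By AM–GM, every solution satisfies

$$\prod_l\|\hat W_l\|_F\le L^{-L/2}\|\hat W\|^L\le2L^{-L/2}\|V\|^L=2P .$$

Hence $K(\hat W)\le8qn^4p\sqrt k\le Q^C$. ■

**Proof of Theorem 2** Apply Theorem 4 to $\hat W$ with its output multiplied by $10$. By Lemma 11, we may take $K=Q^{O(1)}$. If $\varphi_j(x)\ne g_j(x)$, then $g_j(x)h_j(\hat W;x)<0.1$. Consequently,

$$\operatorname{err}(\hat W)\ge\frac1{1+e^{0.1}}\Pr_{x,j}\big[\varphi_j(x)\ne g_j(x)\big].$$

Since $0.45/(1+e^{0.1})>1/5$, it suffices to show that this probability is at least $0.45$.

*(a)* For small $c$, Theorem 4(b) applies, and $\varphi$ takes $M\le e^{p/200}$ values. Each fixed value has a sub-Gaussian correlation with the uniform vector $g(x)$. The maximal inequality gives

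$$\mathbb E\,\frac{\langle\varphi(x),g(x)\rangle}p\le\sqrt{\frac{2\log M}p}\le0.1 .$$

So the probability of disagreement is at least $0.45$.

*(b)* We use the minimax argument for hard distributions (cf. [8]). We claim that under some $\mathcal D_g$, every circuit of depth at most $D(g)/2$ errs with probability at least $0.45$.

Otherwise, the minimax theorem gives a random circuit of that depth which errs with probability below $0.45$ on every input. By Hoeffding's inequality and a union bound, the majority of some $O(p)$ such circuits equals $g$ everywhere. Majority has logarithmic depth, so $D(g)\le D(g)/2+O(\log p)$. For small $c$, this contradicts $p\le Q\le2^{cD(g)}$.

By Theorem 4(a), $\varphi$ has depth $O(\log Q)\le D(g)/2$. The claim applies to it. ■

### B.3. Extensions

The proof uses only the bound on $K(\hat W)$. After decreasing $c$, Theorem 2 therefore remains true if the logits are multiplied by any factor up to $2^{c\min\{p,L\}}$ in case (a), or $2^{cD(g)}$ in case (b). It also covers approximate solutions whose product of layer norms exceeds the optimum by such a factor.

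Next, we explain why Corollary 3(b) needs a hypothesis. Suppose $g$ has polynomial-size majority circuits of constant depth. A majority gate equals $\sigma(t)-\sigma(t-1)$ for an integer affine form $t$. So a constant-depth network with polynomial layer norms computes $g$ exactly.

At that depth, with sufficient width and $\Lambda\ge2\log(2n)$, every $f$-solution has training margin at least $\Lambda/2$ and norm product $P\le\mathrm{poly}(p)\Lambda$. Networks with norm product at most $P$ have Rademacher complexity $O(P\sqrt{Lp/n})$ [6]. A ramp loss between $\Lambda/4$ and $\Lambda/2$ then gives error at most $\mathrm{poly}(p)/\sqrt n$ with probability $0.99$. Hence an unconditional version of Corollary 3(b), for targets with polynomial-size circuits, would separate $\mathsf{P/poly}$ from nonuniform $\mathsf{TC}^0$. This is open.

## Appendix C. Proofs for Technical Lemmas

### C.1. Proof of Lemma 6

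Let $w=s+p$. Each hidden layer has a reference neuron, whose value we call $e$. It also has a pair of neurons $(u,v)$ for each wire computed so far. The pair represents the number $b=(u-v)/e$. At the input, $e=1$ and $b$ is the input bit. All unused weights are zero.

Layer $l$ computes the gates of depth $l$ and copies the earlier wires. For each wire, define $t$ from the numbers represented in the previous layer:

| Operation | AND | OR | NOT | Copy |
|---|---|---|---|---|
| $t$ | $3(b+b')-4$ | $3(b+b')-1$ | $2-3b$ | $3b-1$ |

A constant input is substituted for $b$ directly. The new pair has pre-activations $te$ and $(t-1)e$. The new reference neuron has pre-activation $e$. Each output is $(2b-1)e$ for the corresponding wire. All these are linear forms with $O(1)$ bounded coefficients, so $\|W^*\|^2=O(Lw+k)$.

Now perturb the weights by any $U$ with $\|U\|\le1/(350\sqrt{2w+1})$. We show by induction that, in every layer:

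- $e>0$;
- every represented number is within $0.1$ of its true bit;
- the activation vector has norm at most $7e\sqrt{2w+1}$.

These hold at the input. If they hold in one layer, then $U$ changes the next pre-activation vector by at most $e/50$ in norm. The new reference value $e'$ thus lies in $[0.98e,1.02e]$.

If the true bit is $0$, then $t\le-0.4$, and both neurons of the pair vanish. If it is $1$, then $1.4\le t\le5.6$. Both neurons are active, and their difference lies in $[0.96e,1.04e]$. In either case, the new number is within $0.1$ of the true bit.

The new activation vector, including unused neurons, has norm at most $5.6e\sqrt{2w+1}+e/50\le7e'\sqrt{2w+1}$. This completes the induction.

Each output has the correct sign and magnitude at least $0.8e-e/50>0$. Hence $\Delta(W^*)\ge c/\sqrt w$, and the lemma follows. ■

### C.2. Proof of Lemma 7

Normalize $\|W^*\|=1$. Let $t=4\rho\sqrt\Lambda$ and $R=2t/\gamma^*$. The assumption on $\Lambda$ gives $t\ge1$, $t^3\ge2\Lambda$, and $R\le8\Lambda$.

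We first show that $RW^*$ is feasible. If $\|U\|\le t$, then $\Delta(RW^*+U)\ge t$. By Eq. (4) and $L\ge3$, we get $f(RW^*+U)\le e^{-2\Lambda}$.

For the remaining perturbations, Markov's inequality applied to $\exp(\|U\|^2/4\rho^2)$ gives $\Pr[\|U\|>t]\le2^{d/2}e^{-4\Lambda}$. Also, $f(V)\le1+\sqrt{p+1}\,\|V\|^L$ and $\mathbb E\|U\|^{2L}\le(d+2L)^L$. By Cauchy–Schwarz,

$$F(RW^*)\le e^{-2\Lambda}\Big(1+2^{d/4}\big(1+\sqrt{p+1}\,(R+\sqrt{d+2L})^L\big)\Big)\le e^{-2\Lambda+O(d\log\Lambda)}\le e^{-\Lambda}.$$

Hence solutions exist, and each has $\|\hat W\|\le2R$.

Next, let $V$ be a nearest point to $\hat W$ that makes a training mistake. Then $\|V-\hat W\|=\Delta(\hat W)$ and $\|V\|\le4R$. On the ball of radius $4R+1$ about the origin, each output is $\Gamma$-Lipschitz in the weights, where

$$\Gamma=\sqrt{L(p+1)}\,(4R+1)^{L-1}.$$

So $f\ge\ell(1)/(nk)\ge1/(4nk)$ on the ball of radius $\rho/\Gamma$ about $V$. That ball contains a cube of side $2\rho/(\Gamma\sqrt d)$. Integrating the Gaussian density over the cube yields

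$$e^{-\Lambda}\ge F(\hat W)\ge\frac{(2\Gamma\sqrt d)^{-d}}{4nk}\exp\Big(-\tfrac12\big(\Delta(\hat W)/\rho+1\big)^2\Big).$$

The prefactor is at least $\exp(-O(d^2\log\Lambda))\ge e^{-\Lambda/2}$. Thus $\Delta(\hat W)\ge\rho(\sqrt\Lambda-1)\ge\rho\sqrt\Lambda/2$. Dividing by $2R=16\rho\sqrt\Lambda/\gamma^*$ completes the proof. ■

### C.3. Proof of Lemma 8

Let $r=\lceil\zeta^{-2}\rceil$, and let $\mathbb B$ be the unit ball of $\mathbb R^r$. Truncating singular values gives matrices $A_l$ with $r$ columns and $B_l$ with $r$ rows such that

$$\|A_l\|_{\rm op},\|B_l\|_{\rm op}\le1,\qquad\|W_l-A_lB_l\|_{\rm op}\le\zeta .$$

For the last layer, take $A_L=e_1^\top$ and $B_L=e_1W_L$. For $l<L$ and $z\in\mathbb B$, define

$$T_l(z)=B_{l+1}\sigma(A_lz),\qquad N_l(z)=\|\sigma(A_lz)\| .$$

*Step 1: A short description.* Consider any map $z\mapsto B\sigma(Az)$ from $\mathbb B$ to $\mathbb R^r$ with $\|A\|_{\rm op},\|B\|_{\rm op}\le1$. Since $\|A\|_F\|B\|_F\le r$, it can be written as $r\,\mathbb E[\beta\,\sigma(\langle\alpha,z\rangle)]$ for a random pair $(\alpha,\beta)\in\mathbb B^2$.

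Replace the expectation by an average of $r^{O(1)}$ samples. Both maps are $r$-Lipschitz. Hoeffding's inequality, with a union bound over the coordinates and a net of mesh $r^{-O(1)}$, shows that some choice of samples has uniform error at most $\zeta^2/2$. Rounding the samples to $O(\log r)$ bits per coordinate adds at most $\zeta^2/2$.

Apply this to $T_l$ and to $z\mapsto A_l^\top\sigma(A_lz)$. Note that $N_l(z)^2=\langle z,A_l^\top\sigma(A_lz)\rangle$. We obtain maps $\hat T_l$ and $\hat N_l$ within $\zeta$ of $T_l$ and $N_l$ on $\mathbb B$. Also round $B_1$ to a matrix $\hat B_1$ within $\zeta$ in operator norm. Together with $L$, these objects are described by $(2p/\gamma)^{O(1)}$ bits.

Let $u_0=a_0/\|a_0\|$. Put $(x,y)$ in $\mathcal S$ if there are $q\le L$ and $z_1,\dots,z_q\in\mathbb B$ such that:

1. $\|z_1-\hat B_1u_0\|\le2\zeta$.
2. For every $l<q$, we have $\hat N_l(z_l)>\gamma/4$ and $\|\hat N_l(z_l)z_{l+1}-\hat T_l(z_l)\|\le6\zeta$.
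3. Either $q<L$ and $\hat N_q(z_q)\le\gamma/4$, or $q=L$ and $y\langle e_1,z_L\rangle\le\zeta$.

The set $\mathcal S$ depends only on the description. This bounds $|\mathcal A|$.

*Step 2: The first inclusion.* Suppose $\|V-W\|\le\zeta$ and $y\,h(V;x)\le0$. Define successively

$$z_l=B_lu_{l-1},\qquad\nu_l=\|\sigma(V_lu_{l-1})\|,\qquad u_l=\sigma(V_lu_{l-1})/\nu_l .$$

Stop at the first $q<L$ with $\hat N_q(z_q)\le\gamma/4$, or else at $q=L$. Condition 1 holds.

Since $\|V_lu_{l-1}-A_lz_l\|\le2\zeta$, we have $|\nu_l-\hat N_l(z_l)|\le3\zeta$. In particular, $\nu_l>0$ for $l<q$. Similarly, $\|\nu_lz_{l+1}-\hat T_l(z_l)\|\le3\zeta$. This gives condition 2.

If $q=L$, then $h(V;x)$ is a positive multiple of $V_Lu_{L-1}$. So $y\langle e_1,z_L\rangle=yW_Lu_{L-1}\le\zeta$, which is condition 3.

*Step 3: The second inclusion.* Let $z_1,\dots,z_q$ satisfy conditions 1–3. For $l<q$, we have $N_l(z_l)\ge\gamma/5$. Set $u_l=\sigma(A_lz_l)/N_l(z_l)$. Condition 2 gives

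$$\|z_{l+1}-B_{l+1}u_l\|=\frac{\|N_l(z_l)z_{l+1}-T_l(z_l)\|}{N_l(z_l)}\le\frac{40\zeta}\gamma .$$

Condition 1 gives the same bound for $\|z_1-B_1u_0\|$. For $l\le q$, define

$$U_l=(A_lz_l-W_lu_{l-1})u_{l-1}^\top .$$

Then $(W_l+U_l)u_{l-1}=A_lz_l$ and $\|U_l\|_F\le41\zeta/\gamma$. Since $L\le\gamma^{-2}$, we get $\|U\|\le0.41\gamma$. By homogeneity, the pre-activation of $W+U$ at layer $q$ is a positive multiple of $A_qz_q$.

If $q<L$, also subtract $\sigma(A_qz_q)u_{q-1}^\top$ from layer $q$. This costs at most $0.26\gamma$ and makes the output zero. If $q=L$, subtract $y\zeta u_{L-1}^\top$ from the last layer, which makes $yh\le0$. In both cases, $\Delta_1(W;x,y)<\gamma$.

*Step 4: The circuit.* Let $z_1$ be the projection of $\hat B_1u_0$ onto $\mathbb B$. Let $z_{l+1}$ be the projection of $\hat T_l(z_l)/\hat N_l(z_l)$ onto $\mathbb B$. Compute each to accuracy $\zeta$, staying inside $\mathbb B$. Output the sign of $\langle e_1,z_L\rangle$, or an arbitrary sign if some $\hat N_l(z_l)$ is too small. Fixed-precision arithmetic implements this in size $(2p/\gamma)^{O(1)}$.

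Condition 1 holds because $B_1u_0\in\mathbb B$. When $\hat N_l(z_l)>\gamma/4$, the point $T_l(z_l)/N_l(z_l)\in\mathbb B$ has residual at most $2\zeta$ in condition 2. So the computed point has residual at most $4\zeta$.

If $\Delta_1(W;x,y)\ge\gamma$, then $(x,y)\notin \mathcal S$, so condition 3 never holds. The computation therefore reaches layer $L$ and outputs $y$. ■

### C.4. Proof of Lemma 10

Call a binary tree a *real formula* if its leaves are input bits or the constants $0,1$, and its gates are among

$$u+v,\qquad(u+v)/2,\qquad\pm(\sigma(u)-\sigma(v)).$$

Each gate vanishes at $(0,0)$ and is $2$-Lipschitz in the maximum norm. A real formula of height $H$ thus takes values in $[-2^H,2^H]$.

*Step 1: Nested averages.* We normalize by path weights, as in [2]. Let $\omega_0$ be the all-ones vector, and let $\omega_i=|W_i|\omega_{i-1}$, with entrywise absolute values. Regard $\langle v,a_l\rangle$ as the pre-activation of one extra neuron in layer $l+1$. Its path weight is

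$$\omega=\langle|v|,\omega_l\rangle\le2^{l/2}\sqrt{p+1}.$$

Neurons of path weight zero vanish identically and can be dropped. If $\omega=0$, take $t=0$.

For every remaining neuron $\alpha$, let $Z_\alpha(x)$ be its pre-activation divided by its path weight. In layer $0$, this is an input bit or the constant $1$. In later layers,

$$Z_\alpha=\mathbb E_\beta\big[s_\beta\,\sigma(Z_\beta)\big]\in[-1,1].$$

Here $\beta$ is a random neuron of the previous layer. It is drawn with probability proportional to its path weight times the absolute connecting weight, and $s_\beta$ is the sign of that connecting weight. This distribution does not depend on $x$.

*Step 2: A shallow real formula.* We use a recursive multilevel estimator, following the idea of [3, 5]. Set $\hat Z_\alpha^{(-1)}=0$. For $\tau\ge0$, set $\hat Z_\alpha^{(\tau)}=Z_\alpha$ in layer $0$. In later layers, set

$$\hat Z_\alpha^{(\tau)}=\sum_{r=0}^\tau S_r ,$$

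where $S_r$ is the average of $8^{\tau-r}$ independent copies of

$$Y_r=s_\beta\big(\sigma(\hat Z_\beta^{(r)})-\sigma(\hat Z_\beta^{(r-1)})\big).$$

All recursive calls use fresh randomness.

Fix $x$. We claim that in layer $i$, the root mean squared error is at most $5^i2^{-\tau}$. This is clear for $i=0$ and for $\tau=-1$.

For the induction step, the expectation telescopes to $\mathbb E[s_\beta\sigma(\hat Z_\beta^{(\tau)})]$. So the squared bias is at most $25^{i-1}4^{-\tau}$. The triangle inequality gives $\mathbb EY_r^2\le9\cdot25^{i-1}4^{-r}$. So the variance is at most

$$9\cdot25^{i-1}\sum_{r=0}^\tau4^{-r}8^{-(\tau-r)}\le18\cdot25^{i-1}4^{-\tau}.$$

Since $1+18\le25$, the claim follows.

Once the randomness is fixed, the estimator is a real formula. Compute each average with a balanced tree, and add the terms in the order $((S_0+S_1)+\cdots)+S_\tau$. The recursive calls inside $S_r$ then lie at most $4(\tau-r)+2$ levels below the root. By induction, the height in layer $i$ is at most $2i+4\tau$ for $\tau\ge0$.

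Let $\eta=\min\{1/2,\delta/(4\omega)\}$. For the extra neuron, choose $\tau=O(l+\log(1/\eta))$ so that the bias is at most $\eta/2$. Let $H_0$ be the resulting bound on the height. Average $O(p\,4^{H_0}\eta^{-2})$ independent copies, using a power of two.

By Hoeffding's inequality and a union bound over the $2^p$ inputs, some realization has error at most $\eta$ everywhere. We obtain a deterministic real formula $\Psi$ of height $H=O(l+\log(p/\eta))$ such that

$$|\omega\Psi(x)-\langle v,a_l(x)\rangle|\le\omega\eta\quad\text{for all }x .$$

*Step 3: From real to Boolean gates.* We produce digits from most to least significant, as in on-line arithmetic [4]. Pad $\Psi$ to a complete tree by adding zeros. For each node of height $i$ with value $X$, we define approximations satisfying

$$X_\tau\in4^i2^{-\tau}\mathbb Z,\qquad|X-X_\tau|\le4^i2^{-\tau},\qquad X_0=0 .$$

At a leaf, take $X_\tau=X$ for $\tau\ge1$. At a gate $G$ with children $X',X''$, round $G(X'_\tau,X''_\tau)$ to the nearest multiple of $4^i2^{-\tau}$. The error is at most

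$$2\cdot4^{i-1}2^{-\tau}+\tfrac12\cdot4^i2^{-\tau}=4^i2^{-\tau}.$$

Define the digit $\xi_\tau=(X_\tau-X_{\tau-1})/(4^i2^{-\tau})$. It is an integer in $[-3,3]$, so it takes three bits. The digits $\xi_1,\dots,\xi_\tau$ determine $X_\tau$. Moreover, digit $\tau$ of a node is a function of digits $1,\dots,\tau$ of its two children.

Compute each of its bits by a decision tree. The tree first reads the children's six bits of index $\tau$, then those of index $\tau-1$, and so on. Each decision has the form $(b\wedge u)\vee(\neg b\wedge u')$ and costs at most three levels. So the bits of index $r$ enter at most $18(\tau-r+1)$ levels below the output.

We conclude that digit $\tau$ at height $i$ has Boolean depth at most $18(i+\tau)$. This holds at the leaves, and the induction step is the identity

$$18(i-1+r)+18(\tau-r+1)=18(i+\tau).$$

At the root, take $\tau=2H+\lceil\log_2(1/\eta)\rceil$. Then $|\Psi_\tau-\Psi|\le\eta$, so $\omega\Psi_\tau$ is within $\delta/2$ of $\langle v,a_l\rangle$. Let $t$ be the nearest multiple of $\delta$ to $\omega\Psi_\tau$. Its error is at most $\delta$.

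Any Boolean function of $t$ depends only on the $3\tau$ digit bits of the root. One more decision tree computes it in total depth $O(H+\tau)=O(l+\log(p+1/\delta))$. ■
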